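# On the best compromise between finiteness and sub-additivity for tail-risk measures

Claude

*Autonomous unpublished manuscript*

**Abstract**

A tail-risk measure that is finite for all heavy-tailed distributions cannot be sub-additive. We determine how close to sub-additive it can be. Consider $n$ arbitrarily dependent losses with a common tail index $\gamma$, and all such measures that are monotone, translation-invariant and homogeneous and that charge $c$ times the Value-at-Risk for a Pareto loss of index $\gamma$. We compute the smallest possible worst-case ratio, in the tail, between the risk of the sum and the sum of the risks. When the charge is below the Tail-Value-at-Risk, the minimum exceeds one and is attained by a Range-Value-at-Risk. For two losses and $c>1$, no other distortion risk measure attains it. The proof rests on an extension of the complete mixability theorem for decreasing densities, which also shows that suitably dependent Pareto variables add up to a shifted and rescaled Pareto variable. Finally, a measure of this class that matches the Tail-Value-at-Risk up to an index $\gamma_0<1$ must miss the optimum at some larger index, although the loss can be confined to an arbitrarily short interval of indices.

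**Keywords:** Risk measure; heavy-tailed distribution; dependence uncertainty; Range-Value-at-Risk; complete mixability.

## 1 Introduction

Operational and catastrophe losses can have tails so heavy that the existence of their mean is in doubt. The Tail-Value-at-Risk may then be infinite, and Delbaen [10] showed that the obstruction concerns coherent risk measures in general. Gardes [12] proposed a compromise. His measure is finite for every heavy-tailed distribution. It is tail-equivalent to the Tail-Value-at-Risk up to a chosen tail index $\gamma_0$, and to a Value-at-Risk beyond it. This raises the question of which compromise is best: for a given amount of capital, how much sub-additivity has to be given up?

**Generalities about tail-risk measures** Let $\mathcal Q$ be the set of left-continuous quantile functions of random variables that are bounded from below. They are viewed as functions on $[0,1)$, with $Q(0)=Q(0+)$. For $\gamma>0$, let $\mathcal Q_\gamma$ be the set of those with tail index $\gamma$, meaning that
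$$\lim_{u\to1}\frac{Q(1-t(1-u))}{Q(u)}=t^{-\gamma}\quad\text{for all }t>0 .$$
The basic example is the Pareto quantile function $P_\gamma(u)=(1-u)^{-\gamma}$.

A *risk measure* is a monotone map $\varrho:\mathcal Q\to\mathbb R\cup\{\infty\}$ with $\varrho(0)=0$ and $\varrho(\lambda Q+m)=\lambda\varrho(Q)+m$ for $\lambda>0$ and $m\in\mathbb R$. We call it *admissible* if it is finite on every $\mathcal Q_\gamma$. No convexity or continuity is assumed. Distortion risk (DR) measures are the maps $Q\mapsto\int Q\,d\nu$, where $\nu$ is a probability measure on $[0,1)$. As in Liu and Wang [16] and Gardes [12], $\varrho$ generates the tail-risk measures
$$\varrho_\beta(Q):=\varrho(Q_\beta),\qquad Q_\beta(u):=Q(\beta+(1-\beta)u)\ \text{ for } u\in(0,1).$$

We attach two numbers to an admissible $\varrho$. The *capital multiplier*
$$\Psi_\varrho(\gamma):=\varrho(P_\gamma)=\varrho_\beta(P_\gamma)/P_\gamma(\beta)\ \ge 1$$
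is the charge for a Pareto loss, in units of Value-at-Risk. For $n\ge2$, the *aggregation constant* is
$$K_n(\varrho,\gamma):=\sup_{Q_1,\dots,Q_n\in\mathcal Q_\gamma}\ \limsup_{\beta\to1}\ \sup_{X_i\sim Q_i}\ \frac{\varrho_\beta(Q_{X_1+\dots+X_n})}{\varrho_\beta(Q_1)+\dots+\varrho_\beta(Q_n)},$$
where the inner supremum runs over all dependence structures. Thus $K_n=1$ means sub-additivity in the tail under arbitrary dependence.

**Motivation and contribution** Worst-case aggregation is well understood for several particular risk measures. For the Value-at-Risk, see Makarov [17], Wang *et al.* [21] and, for regularly varying margins, Bignozzi *et al.* [2]. For the Range-Value-at-Risk of Cont *et al.* [9], see Embrechts *et al.* [11] and Blanchet *et al.* [4], whose bounds are sharp for decreasing densities. Wang *et al.* [20] let the number of losses go to infinity and recover, for wide classes of risk measures, the smallest dominating coherent one. Chen *et al.* [6, 7, 8] show that diversification can increase the risk of infinite-mean losses.

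Here the risk measure itself is the unknown. Our main result, Proposition 1, gives the minimum of $K_n(\varrho,\gamma)$ over all admissible $\varrho$ with $\Psi_\varrho(\gamma)=c$, for every $n$, $\gamma$ and $c$. To our knowledge, this problem has not been considered before.

The difficulty lies in the lower bound. We know the value of a competitor $\varrho$ only on affine images of $P_\gamma$. We therefore need a worst-case dependence structure for which the sum has exactly a Pareto shape over the relevant range of levels. The extremal structures of Wang and Wang [19] and Bernard *et al.* [1] do not have this property. Prescribing the law of a sum is delicate even for uniform margins, see Mao *et al.* [18] and Chaudhary and Khandelwal [5]. We give a sufficient condition for identically distributed summands with any nonincreasing density on a compact interval. The complete mixability theorem of [19] is the case of a constant sum.

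Section 2 states the optimal compromise and Section 3 the result on sums. Section 4 deals with measures which, like that of Gardes, start from the Tail-Value-at-Risk. Numerical values are given in Section 5 and the proofs in Section 6.

## 2 The optimal compromise

For $0\le s<t\le1$, put
$$A^{s,t}(Q):=\frac1{t-s}\int_s^tQ(1-x)\,dx,\qquad M_\gamma(s,t):=A^{s,t}(P_\gamma)=\frac1{t-s}\int_s^tx^{-\gamma}dx .$$
Then $A^{0,1}_\beta$ is the Tail-Value-at-Risk of level $\beta$. For $\varepsilon\in(0,1)$, let $R^\varepsilon:=A^{\varepsilon,1}$. The Range-Value-at-Risk $R^\varepsilon_\beta$ averages the losses beyond level $\beta$ after discarding the largest fraction $\varepsilon$ of them. We also set $R^1(Q):=Q(0)$, which generates the (right) Value-at-Risk. Define
$$c_\gamma(\varepsilon):=M_\gamma(\varepsilon,1),\qquad d_{n,\gamma}(\varepsilon):=M_\gamma\Big(\frac\varepsilon n,\,1-\varepsilon+\frac\varepsilon n\Big),$$
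with $c_\gamma(1)=1$ and $d_{n,\gamma}(1)=n^\gamma$.

The function $c_\gamma$ is a decreasing bijection from $(0,1]$ onto $[1,c_\gamma^*)$. Here $c^*_\gamma$ is the multiplier of the Tail-Value-at-Risk, equal to $1/(1-\gamma)$ if $\gamma<1$ and to $\infty$ otherwise. The function $d_{n,\gamma}$ has a unique minimizer $\varepsilon_n=\varepsilon_n(\gamma)$ on $(0,1]$, and $\varepsilon_2=1$ (Lemma 3).

**Proposition 1** *Let $n\ge2$, $\gamma>0$ and $c\in[1,\infty)$. The minimum of $K_n(\varrho,\gamma)$ over all admissible risk measures with $\Psi_\varrho(\gamma)=c$ is*
$$K_n^*(\gamma,c)=\begin{cases}d_{n,\gamma}(\varepsilon\wedge\varepsilon_n)/c&\text{if }c=c_\gamma(\varepsilon)\text{ with }\varepsilon\in(0,1],\\[1mm] 1&\text{if }c\ge c_\gamma^* .\end{cases}\tag{1}$$
*In the first case, $K_n^*(\gamma,c)>1$ and the minimum is attained by $R^\varepsilon$. If moreover $\varepsilon<\varepsilon_n$, then $R^\varepsilon$ is the only DR measure that attains it.*

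We say that $\varrho$ is *$n$-efficient at $\gamma$* if $K_n(\varrho,\gamma)=K_n^*(\gamma,\Psi_\varrho(\gamma))$.

**Comments on Proposition 1**

1) Each $R^\varepsilon$ is efficient for all $n$ and all $\gamma$ at once. Its own worst case is known, see [1, 4]. The new statement is that no risk measure with the same multiplier does better.

2) Sub-additivity in the tail for just two losses, at a single index $\gamma$, already forces $\gamma<1$ and $\Psi_\varrho(\gamma)\ge1/(1-\gamma)$. The classical minimality of the Tail-Value-at-Risk (Kusuoka [15]) assumes coherence for all bounded losses.

3) At the integrability threshold $\gamma=1$, we have for $\varepsilon<\varepsilon_n$
$$c=\frac{\ln(1/\varepsilon)}{1-\varepsilon},\qquad K_n^*(1,c)=1+\frac{\ln(n-(n-1)\varepsilon)}{\ln(1/\varepsilon)} .$$
Hence $K_n^*(1,c)-1\sim(\ln n)/c$ as $c\to\infty$. For $\gamma>1$, the limit of $K_n^*(\gamma,c)$ is $n^{\gamma-1}$. For instance, $K_2^*(2,c)=4c/(2c-1)$.

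In the definition of $K_n$, the dependence may change with $\beta$, whereas Gardes [12, Proposition 3] keeps the random vector fixed. Under a mild continuity condition, the lower bound also holds in that sense.

**Proposition 2** *Let $\varrho$ be admissible and assume that $\varrho(P_\gamma\wedge L)\to\varrho(P_\gamma)$ as $L\to\infty$. There is a single random vector $(X_1,\dots,X_n)$ with margins $P_\gamma$ such that*
$$\limsup_{\beta\to1}\frac{\varrho_\beta(Q_{X_1+\dots+X_n})}{n\,\varrho_\beta(P_\gamma)}\ge K_n^*(\gamma,\Psi_\varrho(\gamma)).$$

## 3 Sums with a prescribed distribution

We say that $Z$ is an *$n$-sum of $X$* if $Z\overset d=X_1+\dots+X_n$ for some random variables $X_i\overset d=X$.

Let $Y$ have a nonincreasing density $f_Y$ on $[y_0,\infty)$. By Khintchine's representation [14], $Y\overset d=y_0+U(\widehat Y-y_0)$, where $U$ is standard uniform and independent of $\widehat Y$, and
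$$\mathbb P(\widehat Y\le x)=\mathbb P(Y\le x)-(x-y_0)f_Y(x+),\qquad x>y_0.\tag{2}$$
For a constant $Y$ we put $\widehat Y=Y$. The usual stochastic order is written $\le_{st}$.

**Proposition 3** *Let $n\ge2$ and let $X$ have a nonincreasing density on its compact support $[a,b]$. Put $w_0=Q_X(1-1/n)$ and let $W$ have the law of $X$ given $X>w_0$. Let $Z$ be either the constant $z_0$ or a variable with a nonincreasing density on $[z_0,\infty)$. If $\mathbb EZ=n\mathbb EX$ and*
$$\widehat W+(n-1)a\ \le_{st}\ \widehat Z\ \le_{st}\ \widehat W+z_0-w_0,\tag{3}$$
*then $Z$ is an $n$-sum of $X$.*

**Corollary 1** *(i) Let $X$ and $W$ be as in Proposition 3 and let $k\in[0,1]$. Then $n\mathbb EX+k(W-\mathbb EW)$ is an $n$-sum of $X$ if and only if*
$$n\mathbb EX+k(b-\mathbb EW)\ge b+(n-1)a.$$
*(ii) If $X$ has a nonincreasing density on $[a,\infty)$, then $W+(n-1)\mathbb E(X\mid X\le w_0)$ is an $n$-sum of $X$. No moment is required.*

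For $k=0$, part (i) is the theorem of Wang and Wang [19], which our proof does not use. Part (ii) shows that Pareto laws behave like stable laws under a suitable dependence. For all $\gamma>0$ and $n\ge2$, there are variables $X,X_1,\dots,X_n$ with quantile function $P_\gamma$ such that
$$X_1+\dots+X_n\overset d=n^\gamma X+\frac{n-n^\gamma}{1-\gamma},$$
where the constant is read as $n\ln n$ when $\gamma=1$.

## 4 Risk measures that start from the Tail-Value-at-Risk

Fix $\gamma_0\in(0,1)$ and $\kappa\ge1$. With the uniform reference measure, the risk measure of Gardes [12] is generated by $\overline\varrho(Q)=\inf_\nu\int Q\,d\nu$. The infimum runs over the Lebesgue measure and all probability measures $\nu$ such that
$$\int P_\gamma\,d\nu\ge\frac1{1-\gamma}\ \text{ for }0<\gamma\le\gamma_0,\qquad \Big(\int P_\gamma\,d\nu\Big)^{\gamma_0/\gamma}\le\frac\kappa{1-\gamma_0}\ \text{ for }\gamma>0.\tag{4}$$
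This formula defines an admissible risk measure on $\mathcal Q$. By [12, Proposition 1], its multiplier is $1/(1-\gamma)$ for $\gamma\le\gamma_0$ and $(1-\gamma_0)^{-\gamma/\gamma_0}$ for $\gamma>\gamma_0$.

**Proposition 4** *(i) For $\gamma\le\gamma_0$ and $n\ge2$, $K_n(\overline\varrho,\gamma)=1$. For every $\gamma>\gamma_0$, $\overline\varrho$ is not $2$-efficient at $\gamma$.*

*(ii) Let $n\ge2$. Every admissible $\varrho$ with $\Psi_\varrho(\gamma_0)\ge1/(1-\gamma_0)$ fails to be $n$-efficient at some $\gamma\in(\gamma_0,1)$.*

Some inefficiency is thus inherent in the objective set in [12]. It can however be restricted to a short interval of indices.

**Proposition 5** *Let $n\ge2$ and $0<\gamma_0<\gamma_1<1$. There are $\varepsilon,\eta,\delta>0$ such that*
$$\varrho^*:=R^\varepsilon\vee\big(A^{0,1}\wedge A^{\eta,1-\delta}\big)$$
*is a risk measure, finite on $\mathcal Q$, with the following properties.*

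*(i) If $\gamma\le\gamma_0$, then $K_n(\varrho^*,\gamma)=1$, and $\varrho^*_\beta(Q)\sim A^{0,1}_\beta(Q)$ as $\beta\to1$ for all $Q\in\mathcal Q_\gamma$.*

*(ii) If $\gamma\ge\gamma_1$, then $\varrho^*$ is $n$-efficient at $\gamma$.*

## 5 Numerical illustration

The data study of [12] uses $\gamma_0=1/2$, so that the multiplier is $c=4^\gamma$ for $\gamma\ge1/2$. The table evaluates (1) for two losses at this level of capital. The last row is the constant of the Value-at-Risk.

| $\gamma$ | $3/4$ | $1$ | $3/2$ | $2$ |
|---|---|---|---|---|
| multiplier $c=4^\gamma$ | 2.828 | 4 | 8 | 16 |
| optimal trimming $\varepsilon$ | 0.0079 | 0.0198 | 0.0429 | 0.0625 |
| $K_2^*(\gamma,c)$ | 1.066 | 1.174 | 1.520 | 2.065 |
| $K_2^*(\gamma,1)=2^\gamma$ | 1.682 | 2 | 2.828 | 4 |

At $\gamma=1$, for example, any admissible measure that charges four times the Value-at-Risk allows a merger of two losses to raise the capital by 17.4%. Discarding about 2% of the tail and averaging the rest keeps the asymptotic increase to that figure.

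## Conclusion

For losses with a common tail index, formula (1) gives the exact trade-off between capital and sub-additivity in the tail. Below the Tail-Value-at-Risk, the Range-Value-at-Risk is optimal, although it was introduced for a different purpose, statistical robustness [9]. We have not computed the exact constant of $\overline\varrho$ for $\gamma>\gamma_0$, and we have not considered estimation.

## 6 Proofs

For $Q\in\mathcal Q_\gamma$, the ratio $Q_\beta/Q(\beta)$ converges to $P_\gamma$ uniformly on compact subsets of $[0,1)$. Together with Karamata's theorem (Bingham *et al.* [3, Section 1.5]), this gives
$$\lim_{\beta\to1}\frac{A^{s,t}_\beta(Q)}{Q(\beta)}=M_\gamma(s,t)\qquad\text{if }s>0\text{ or }\gamma<1.\tag{5}$$
Once $n$ and $\gamma$ are fixed, we write $d=d_{n,\gamma}$. A *Pareto sum* is a sum of $n$ variables with quantile function $P_\gamma$.

### 6.1 Preliminary results

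The first lemma is an inequality of Embrechts *et al.* [11], see also [4]. We recall its short proof.

**Lemma 1** *Let $S=X_1+\dots+X_n$ with $Q_{X_i}\in\mathcal Q$. For $0\le s<t\le1$ and $\beta\in[0,1)$,*
$$A_\beta^{s,t}(Q_S)\le\sum_{i=1}^nA_\beta^{s/n,\;t-s+s/n}(Q_{X_i}).$$

**Proof** − Since $A^{s,t}_\beta=A^{(1-\beta)s,(1-\beta)t}$, we may take $\beta=0$. Write $S=Q_S(U)$ and $X_i=Q_{X_i}(U_i)$ with $U$ and $U_i$ uniform. The event $\{U>1-t\}\cap\bigcap_i\{U_i\le1-s/n\}$ contains an event $B$ of probability $t-s$. Then $\mathbb E(S\mid B)\ge A^{s,t}(Q_S)$, while $\mathbb E(X_i\mid B)$ is at most the $i$th term on the right. ■

The first part of the next lemma uses a common tail event, as in Liu and Wang [16].

**Lemma 2** *Let $\varrho$ be admissible.*

*(i) Every Pareto sum $S$ satisfies $\varrho(Q_S)\le n\Psi_\varrho(\gamma)K_n(\varrho,\gamma)$. In particular, $K_n(\varrho,\gamma)\ge1$.*

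*(ii) Let $\gamma<1$. If $\varrho\le A^{0,t}$ and $\varrho_\beta(Q)/Q(\beta)\to M_\gamma(0,t)$ for all $Q\in\mathcal Q_\gamma$, then $K_n(\varrho,\gamma)=1$.*

**Proof** − (i) Let $S=Y_1+\dots+Y_n$. On an event of probability $1-\beta$, let $(X_i)$ have the conditional law of $(1-\beta)^{-\gamma}(Y_i)$. On its complement, let all the $X_i$ equal $P_\gamma(\beta U)$, with $U$ uniform. The margins are $P_\gamma$, and $(Q_{X_1+\dots+X_n})_\beta=(1-\beta)^{-\gamma}Q_S$. The ratio defining $K_n$ then equals $\varrho(Q_S)/(n\Psi_\varrho(\gamma))$. The choice $Y_1=\dots=Y_n$ gives $K_n\ge1$.

(ii) Apply Lemma 1 with $s=0$, and then (5). ■

For $t\in(0,1]$, let
$$T(t):=(t/n)^{-\gamma}+(n-1)(1-t+t/n)^{-\gamma}.$$
A change of variables gives $nd(s)=(1-s)^{-1}\int_s^1T(t)\,dt$.

**Lemma 3** *There is $\varepsilon_n\in(0,1]$ such that $d$ decreases strictly on $(0,\varepsilon_n]$ and increases strictly on $[\varepsilon_n,1]$. One has $T(\varepsilon_n)=nd(\varepsilon_n)$ and $\varepsilon_2=1$. Moreover, $s<\varepsilon_n$ if and only if $T(s)>nd(s)$.*

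**Proof** − Let $J(s)=(1-s)(T(s)-nd(s))$. Then
$$nd'(s)=-\frac{J(s)}{(1-s)^2},\qquad J(s)=-\int_s^1(1-t)T'(t)\,dt .$$
The function $T$ is strictly convex, $T(0+)=\infty$ and $T'(1)=\gamma n^\gamma((n-1)^2-1)$. If $n=2$, then $T'<0$ and $J>0$ on $(0,1)$, while $T(1)=nd(1)$. If $n\ge3$, then $J$ first decreases from $+\infty$ and then increases to $J(1)=0$. It therefore changes sign exactly once. ■

**Lemma 4** *Let $0\le s'\le s<t\le t'\le1$ with $s>0$, and let $0<\gamma<\gamma'$. If $M_\gamma(s,t)<M_\gamma(s',t')<\infty$, then $M_{\gamma'}(s,t)<M_{\gamma'}(s',t')$.*

**Proof** − Choose $m\in\mathbb R$ and $\lambda>0$ such that $g(x)=x^{-\gamma'}-\lambda x^{-\gamma}-m$ vanishes at $s$ and $t$. Since $g$ is a convex function of $x^{-\gamma}$, it is nonpositive on $[s,t]$ and nonnegative elsewhere. Its mean over $(s',t')$ is thus at least its mean over $(s,t)$, and the result follows. ■

The last lemma is the core of the paper. Write $\langle\phi\rangle_{x,x'}:=\int_0^1\phi(x+t(x'-x))\,dt$ for the mean of $\phi$ between $x$ and $x'$. Contact points of the convex minorant of a dual potential are used in [5] for two uniform margins. Here we take the convex minorant of the running mean of the potential.

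**Lemma 5** *Let $0<w_0<b$ and $w_0<z_0\le(n-1)b$, and put $y=z_0-w_0$. Let $\phi$ and $h$ be continuous functions such that*
$$h(x_1+\dots+x_n)\le\phi(x_1)+\dots+\phi(x_n)\quad\text{on }[0,b]^n.\tag{6}$$
*After replacing $\phi(x)$ by $\phi(x)-\alpha_0-\alpha_1x$ and $h(z)$ by $h(z)-n\alpha_0-\alpha_1z$ for suitable constants $\alpha_0,\alpha_1$, the function $\Phi(w):=\int_0^w\phi$ is nonnegative on $[0,w_0]$, and*
$$\langle h\rangle_{z_0,z}\le\frac{\Phi(w)}{w-w_0}\qquad\text{whenever }w_0<w\le b\ \text{ and }\ w\vee z_0\le z\le w+y.\tag{7}$$

**Proof** − Let $\tau=z_0\wedge b$ and $p=y/(n-1)$, so that $0<p<\tau$. Consider the greatest convex minorant of $w\mapsto\langle\phi\rangle_{0,w}$ on $[0,\tau]$. It has a supporting line $\alpha_0+\alpha_1w/2$ at $p$. This line touches the graph of $\langle\phi\rangle_{0,\cdot}$ at points $v_-\le p\le v_+$, possibly equal.

The replacement in the statement preserves (6). After it, $\langle\phi\rangle_{0,\cdot}$ is nonnegative on $[0,\tau]$ and vanishes at $v_\pm$. Hence
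$$\Phi\ge0\ \text{ on }[0,\tau],\qquad \langle\phi\rangle_{x,v}\le0\ \text{ for }v\in\{v_-,v_+\},\ 0\le x\le v.\tag{8}$$

Let $\mathcal V$ be the set of sums $v_2+\dots+v_n$ with $v_i\in\{v_-,v_+\}$. Take such a sum $V$ and $r\in[0,V]$. Integrate (6) along the segment on which $x_1$ goes from $x$ to $x'$ and each other $x_i$ goes from $v_i$ to $v_ir/V$ (or stays at $0$ if $V=0$). By (8),
$$\langle h\rangle_{x+V,\;x'+r}\le\langle\phi\rangle_{x,x'}\qquad(V\in\mathcal V,\ \ 0\le r\le V,\ \ x,x'\in[0,b]).\tag{9}$$
Now fix $w$ and $z$ as in (7).

↪ *First case: $\Phi(w)\ge0$.* Let $V$ be the smallest element of $\mathcal V$ with $V\ge y$. It exists because $(n-1)v_+\ge y$.

- Suppose that $V\le z_0$. Apply (9) with $x=z_0-V\in[0,w_0]$, $x'=w$ and $r=z-w$. This gives
$$\langle h\rangle_{z_0,z}\le\frac{\Phi(w)-\Phi(x)}{w-x}\le\frac{\Phi(w)}{w-w_0}.$$

- Suppose that $V>z_0$. Then $V>(n-1)v_-$, so $V'=V-v_++v_-$ belongs to $\mathcal V$, and $V'<y$ by minimality. For $z'\in[z_0,V]$ we have $z_0-V'\in[0,v_+]$ and $z'-v_+\in[0,V']$. Applying (9) with $V'$, $x=z_0-V'$, $x'=v_+$ and $r=z'-v_+$, and then (8), gives $\langle h\rangle_{z_0,z'}\le0$. This proves (7) if $z\le V$. If $z>V$, then (9) with $V$, $x=0$, $x'=w$ and $r=z-w$ also gives $\langle h\rangle_{V,z}\le\Phi(w)/w$. The means of $h$ over $[z_0,V]$ and over $[V,z]$ are thus both at most $\Phi(w)/(w-w_0)$, and (7) follows.

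↪ *Second case: $\Phi(w)<0$.* By (8), $w>\tau$, and hence $\tau=z_0$. Let $V=(n-1)v_-\le y$ and $x=z_0-V\in[w_0,z_0]$. For $z'\in[w,w+V]$, (9) with $x'=w$ and $r=z'-w$ gives
$$\langle h\rangle_{z_0,z'}\le\frac{\Phi(w)}{w-x}\le\frac{\Phi(w)}{w-w_0}.\tag{10}$$
This proves (7) if $z\le w+V$.

Suppose that $z>w+V$. The first inequality in (10), at $z'=w+V$, reads $\int_{z_0}^{w+V}h\le\Phi(w)$. For $s\in[w+V,z]$, put $x_s=s-w-(n-2)v_-$, which lies in $[0,y]\subset[0,\tau]$. Integrate (6) with $x_1$ going from $x_s$ to $w$, $x_2$ going from $w$ to $x_s$, and the other coordinates equal to $v_-$. The sum stays equal to $s$, so (8) gives
$$h(s)\le2\,\frac{\Phi(w)-\Phi(x_s)}{w-x_s}+(n-2)\phi(v_-)\le0 .$$
Therefore $\int_{z_0}^zh\le\Phi(w)<0$. Since $0<z-z_0\le w-w_0$, (7) follows. ■

### 6.2 Proofs of main results

We begin with Section 3, on which the other results depend.

**Proof of Proposition 3** − Replacing $X$ by $X-a$ and $Z$ by $Z-na$, we may assume that $a=0$. By (3), $y=z_0-w_0\ge0$. If $y=0$, then $Z\overset d=W$, which contradicts $\mathbb EW<n\mathbb EX$. So $y>0$. Moreover,
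$$z_0\le n\mathbb EX\le nb/2\le(n-1)b\qquad\text{and}\qquad 0\le Z\le b+y\le nb .$$

The laws of the $n$-sums of $X$ form a convex and weakly compact set. Suppose that the law of $Z$ is not in it. The Hahn–Banach theorem gives a continuous $h$ on $[0,nb]$ with $\mathbb Eh(Z)>\sup\mathbb Eh(X_1+\dots+X_n)$. By Kantorovich duality for a continuous cost on a product of compact spaces (Kellerer [13]), this supremum equals the infimum of $\sum_i\mathbb E\phi_i(X)$ over continuous $\phi_i$ with $h(\sum x_i)\le\sum\phi_i(x_i)$. Averaging over permutations of the coordinates, we obtain a single $\phi$ that satisfies (6) and
$$\mathbb Eh(Z)>n\mathbb E\phi(X).\tag{11}$$
Since $\mathbb EZ=n\mathbb EX$, the replacement in Lemma 5 preserves (11).

Write the density of $X$ as $\xi((x,b])$, for a measure $\xi$ on $(0,b]$. Then $\mathbb E\phi(X)=\int\Phi\,d\xi$, and $\widehat W$ has law $n(w-w_0)_+\,\xi(dw)$. Couple $\widehat W$ and $\widehat Z$ comonotonically, so that (3) holds almost surely. Lemma 5 yields
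$$\mathbb Eh(Z)=\mathbb E\langle h\rangle_{z_0,\widehat Z}\le\mathbb E\frac{\Phi(\widehat W)}{\widehat W-w_0}=n\int_{(w_0,b]}\Phi\,d\xi\le n\mathbb E\phi(X),$$
which contradicts (11). ■

**Proof of Corollary 1** − (i) The condition is necessary because every $n$-sum of $X$ has essential supremum at least $b+(n-1)a$. Conversely, for $Z=n\mathbb EX+k(W-\mathbb EW)$ we may take $\widehat Z=n\mathbb EX+k(\widehat W-\mathbb EW)$. Then $\widehat Z-z_0=k(\widehat W-w_0)\le\widehat W-w_0$. The condition also gives
$$\widehat Z\ge b+(n-1)a-k(b-\widehat W)\ge\widehat W+(n-1)a .$$
Hence (3) holds.

(ii) For compact support, $n\mathbb EX-\mathbb EW=(n-1)\mathbb E(X\mid X\le w_0)$, so the condition in (i) holds with $k=1$. In general, apply this to $X$ conditioned on $X\le b$ and let $b\to\infty$. The joint laws are tight, and any weak limit point has the required margins and sum. ■

We now specialize to Pareto margins. Fix $\varepsilon\in(0,\varepsilon_n)$ and put
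$$a=(1-\varepsilon+\varepsilon/n)^{-\gamma},\qquad b=(\varepsilon/n)^{-\gamma},\qquad\omega(u)=n^\gamma P_\gamma(u).$$
Let $X$ be a Pareto variable conditioned to lie in $[a,b]$. Then $\mathbb EX=d(\varepsilon)$, $w_0=n^\gamma$, and $W\overset d=\omega(U')$ with $U'$ uniform on $(0,1-\varepsilon)$. The function
$$\chi(w):=w+(n-1)\big(1-(n-1)w^{-1/\gamma}\big)^{-\gamma},\qquad w\ge w_0,$$
is strictly convex and satisfies $\chi(\omega(u))=T(1-u)$. In particular, $\mathbb E\chi(W)=nd(\varepsilon)$ and $\chi(b)=T(\varepsilon)=b+(n-1)a$.

We consider functions $\psi$ such that
$$\psi(b)=\chi(b),\qquad\mathbb E\psi(W)=nd(\varepsilon),\qquad\psi(b)-\psi(w_0)\ge(b-w_0)\psi'(b).\tag{12}$$
The affine function
$$\psi_0(w):=\chi(b)-k(b-w),\qquad k:=\frac{T(\varepsilon)-nd(\varepsilon)}{b-\mathbb EW},$$
is one of them. Here $k>0$ by Lemma 3, and $k<1$ because $n\mathbb EX>\mathbb EW+(n-1)a$.

Suppose that $\psi$ is concave on $[w_0,\infty)$ and satisfies (12). The strictly convex function $\chi-\psi$ vanishes at $b$. It has mean zero under $W$, so it is nonpositive at some point of $[w_0,b)$. Consequently,
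$$\chi-\psi\ \text{ is positive and increasing on }(b,\infty).\tag{13}$$
Taking $\psi=\psi_0$ shows that $\chi$ increases on $[b,\infty)$.

**Lemma 6** *If $\psi\in C^2[w_0,b]$ satisfies (12) and is close enough to $\psi_0$ in $C^2$, then there is a Pareto sum $S$ with*
$$Q_S(u)=\begin{cases}\psi(\omega(u))&\text{if }u\le1-\varepsilon,\\ \chi(\omega(u))&\text{if }u\ge1-\varepsilon.\end{cases}$$

**Proof** − We first check (3) for $Z=\psi(W)$ and $z_0=\psi(w_0)$. Let $F$ and $f$ be the distribution function and density of $W$. On $[w_0,b]$, define
$$\Lambda(w)=F(w)-(w-w_0)f(w),\qquad\Lambda_\psi(w)=F(w)-(\psi(w)-z_0)\frac{f(w)}{\psi'(w)} .$$
Both vanish at $w_0$, and
$$\Lambda'(w)=-(w-w_0)f'(w),\qquad \Lambda_\psi'(w)=-(\psi(w)-z_0)(f/\psi')'(w).$$
Note that $f'$ is continuous and negative on $[w_0,b]$.

Fix $k_1\in(k,1)$. The ratios
$$\frac{\Lambda(w_0+k_1(w-w_0))}{\Lambda(w)}\qquad\text{and}\qquad\frac{\Lambda(b)-\Lambda(b-k_1(b-w))}{\Lambda(b)-\Lambda(w)}$$
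are continuous and smaller than $1$ on $(w_0,b]$ and $[w_0,b)$ respectively. The first tends to $k_1^2$ at $w_0$ and the second tends to $k_1$ at $b$. Both are therefore bounded by some $\theta<1$.

For $\psi$ close enough to $\psi_0$, we have $0<\psi'\le k_1$, $(f/\psi')'<0$ and $\Lambda'_\psi\ge\theta\Lambda'$. The last inequality holds because $\Lambda_\psi'/\Lambda'\to1$ uniformly as $\psi\to\psi_0$. Thus $Z$ has a decreasing density. By (2), for $w\in[w_0,b)$,
$$\Lambda(w)=\mathbb P(\widehat W\le w),\qquad\Lambda_\psi(w)=\mathbb P(\widehat Z\le\psi(w)).$$
The third condition in (12) says that $\Lambda_\psi(b)\le\Lambda(b)$. For $w\in[w_0,b)$ we obtain
$$\mathbb P(\widehat W+z_0-w_0\le\psi(w))\le\Lambda(w_0+k_1(w-w_0))\le\theta\Lambda(w)\le\Lambda_\psi(w)$$
and
$$\Lambda_\psi(w)\le\Lambda(b)-\theta(\Lambda(b)-\Lambda(w))\le\Lambda(b-k_1(b-w))\le\mathbb P(\widehat W+(n-1)a\le\psi(w)).$$
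Outside $[z_0,\psi(b))$, the corresponding inequalities between distribution functions are immediate. So (3) holds, and $\psi(W)$ is an $n$-sum of $X$ by Proposition 3.

With probability $1-\varepsilon$, use a vector that realizes this $n$-sum. With probability $\varepsilon$, use the tail construction of [1, 19]: draw $t$ uniformly on $(0,\varepsilon)$, give the value $(t/n)^{-\gamma}$ to one coordinate chosen uniformly, and give the value $(1-t+t/n)^{-\gamma}$ to the others. This supplies exactly the Pareto mass above $b$ and below $a$, so each margin is $P_\gamma$. On the second event, the sum equals $T(t)=\chi(\omega(1-t))$. Since $\psi$ increases on $[w_0,b]$ and $\chi$ increases on $[b,\infty)$, the sum has the stated quantile function. ■

**Proof of Proposition 1** − Suppose first that $c\ge c_\gamma^*$, so that $\gamma<1$. Choose $t\in(0,1]$ and $u\in(0,1)$ with $M_\gamma(0,t)=P_\gamma(u)=c$. The measure $\varrho(Q)=A^{0,t}(Q)\wedge Q(u)$ is admissible and has multiplier $c$. By Lemma 2, its constant is $1$, which is minimal.

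Now let $c=c_\gamma(\varepsilon)$ and $s_0=\varepsilon\wedge\varepsilon_n$. Since $d(s_0)>c_\gamma(s_0)\ge c$, the value in (1) exceeds $1$.

↪ *Upper bound.* For $0<s<s_0$ we have $R^\varepsilon\le R^s$. Apply Lemma 1 and (5), and let $s\uparrow s_0$. For margins $Q_i\in\mathcal Q_\gamma$, this gives, uniformly over the dependence,
$$R^\varepsilon_\beta(Q_{X_1+\dots+X_n})\le(d(s_0)+o(1))\sum_iQ_i(\beta).\tag{14}$$
Since $R_\beta^\varepsilon(Q_i)\sim c\,Q_i(\beta)$, we get $K_n(R^\varepsilon,\gamma)\le d(s_0)/c$.

↪ *Lower bound.* Let $\varrho$ be admissible with multiplier $c$. If $\varepsilon<\varepsilon_n$, then Lemma 6 with $\psi=\psi_0$, together with (13), gives a Pareto sum such that
$$Q_S\ge\psi_0\circ\omega=m+\lambda P_\gamma,\qquad\lambda>0,\qquad m+\lambda c=\mathbb E\psi_0(W)=nd(\varepsilon).$$
Hence $\varrho(Q_S)\ge nd(\varepsilon)$.

If $\varepsilon\ge\varepsilon_n$, make the same construction with some $s<\varepsilon_n$ in place of $\varepsilon$. Since $W$ has a decreasing density, $\mathbb EW-w_0\le b-\mathbb EW$. Therefore
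$$\varrho(Q_S)\ge m+\lambda c\ge m+\lambda=nd(s)-k(\mathbb EW-w_0)\ge2nd(s)-T(s).$$
By Lemma 3, the right side tends to $nd(\varepsilon_n)$ as $s\uparrow\varepsilon_n$. In both cases, Lemma 2(i) gives $K_n(\varrho,\gamma)\ge d(s_0)/c$.

↪ *Uniqueness.* Let $\varepsilon<\varepsilon_n$ and let $Q\mapsto\int Q\,d\nu$ be a minimizer. By Lemma 2(i), every Pareto sum satisfies
$$\int Q_S\,d\nu\le nd(\varepsilon)=\int\psi_0\circ\omega\,d\nu.\tag{15}$$
Taking $\psi=\psi_0$ in Lemma 6 and using (13), we see that $\nu$ is carried by $[0,1-\varepsilon]$.

Let $\mathcal Z$ be the space of continuous functions $\zeta$ on $[w_0,b]$ with $\zeta(b)=\mathbb E\zeta(W)=0$. Suppose that $\zeta\in\mathcal Z$ is $C^2$ and $(b-w_0)\zeta'(b)\le-\zeta(w_0)$. Then Lemma 6 applies to $\psi_0+t\zeta$ for small $t>0$, and (15) gives $\int\zeta\circ\omega\,d\nu\le0$. These functions are uniformly dense in $\mathcal Z$. Indeed, the $C^2$ elements are dense, and $\zeta'(b)$ can be made arbitrarily negative by a uniformly small modification near $b$ that preserves the two constraints.

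Hence $\int\zeta\circ\omega\,d\nu=0$ for all $\zeta\in\mathcal Z$. It follows that $\nu$ is $\alpha$ times the uniform law on $[0,1-\varepsilon]$ plus $(1-\alpha)\delta_{1-\varepsilon}$, for some real $\alpha$. The constraint $\int P_\gamma\,d\nu=c$ reads $\alpha c+(1-\alpha)\varepsilon^{-\gamma}=c$, which forces $\alpha=1$. ■

**Proof of Proposition 2** − Write $c=\Psi_\varrho(\gamma)$ and $K^*=K_n^*(\gamma,c)$. If $K^*=1$, take $X_1=\dots=X_n$. Otherwise, the preceding proof gives vectors $Y^{(j)}$ with Pareto margins whose sums have quantile functions at least $m_j+\lambda_jP_\gamma$, where $\lambda_j>0$ and $\liminf_j(m_j+\lambda_jc)\ge ncK^*$.

By assumption, we can choose $L_j>0$ with
$$\varrho\big((m_j+\lambda_jP_\gamma)\wedge L_j\big)\ge m_j+\lambda_jc-1/j .$$
Then choose $r_j\in(0,1/2)$ so small that $r_j^{-\gamma}\ge L_j$ and $(r_j+v)^{-\gamma}\ge(v^{-\gamma}\wedge L_j)-1/(nj)$ for all $v\in(0,1]$.

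Let $t_1=1$ and $t_{j+1}=r_jt_j$. Take a partition $(B_j)$, independent of the $Y^{(j)}$, with $\mathbb P(B_j)=t_j-t_{j+1}$. On $B_j$, set
$$X_i=t_j^{-\gamma}\Big(r_j+(1-r_j)\big(Y_i^{(j)}\big)^{-1/\gamma}\Big)^{-\gamma}.$$
Given $B_j$, the variable $X_i^{-1/\gamma}$ is uniform on $(t_{j+1},t_j)$. Each $X_i$ therefore has quantile function $P_\gamma$.

The sum $S$ takes its largest values on $\bigcup_{l\ge j}B_l$, an event of probability $t_j$. Given this event, $t_j^\gamma S$ is stochastically larger than $\big((\sum_iY_i^{(j)})\wedge L_j\big)-1/j$. Hence
$$t_j^\gamma\,\varrho_{1-t_j}(Q_S)\ge m_j+\lambda_jc-2/j .$$
Since $t_j^\gamma\varrho_{1-t_j}(P_\gamma)=c$ and $t_j\to0$, the result follows. ■

Efficiency at one index constrains the multiplier at slightly smaller indices.

**Lemma 7** *Let $\varrho$ be $n$-efficient at $\gamma$, and suppose that $\Psi_\varrho(\gamma)\le c_\gamma(\varepsilon)$ for some $\varepsilon\in(0,\varepsilon_n(\gamma))$. Then $\Psi_\varrho(\gamma')\le c_{\gamma'}(\varepsilon)$ for all $\gamma'<\gamma$ close enough to $\gamma$.*

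**Proof** − We have $\Psi_\varrho(\gamma)=c_\gamma(\varepsilon')$ with $\varepsilon'\ge\varepsilon$. By efficiency and Lemmas 2 and 3, every Pareto sum of index $\gamma$ satisfies $\varrho(Q_S)\le nd(\varepsilon'\wedge\varepsilon_n)\le nd(\varepsilon)$.

Let $r=\gamma'/\gamma$ and
$$\psi(w)=\chi(b)-\frac{T(\varepsilon)-nd(\varepsilon)}{b^r-\mathbb EW^r}\,(b^r-w^r).$$
This function is concave, satisfies (12), and tends to $\psi_0$ in $C^2[w_0,b]$ as $r\uparrow1$. For $r$ close to $1$, Lemma 6 and (13) give a Pareto sum with $Q_S\ge\psi\circ\omega=m+\lambda P_{\gamma'}$, where $\lambda>0$ and $m+\lambda c_{\gamma'}(\varepsilon)=nd(\varepsilon)$. Thus
$$m+\lambda\Psi_\varrho(\gamma')\le\varrho(Q_S)\le m+\lambda c_{\gamma'}(\varepsilon),$$
which is the claim. ■

**Proof of Proposition 4** − (i) Letting $\gamma\to\infty$ in the second condition of (4) shows that the measures satisfying (4) are carried by a common compact subset of $[0,1)$. Uniform convergence on this set and (5) give $\overline\varrho_\beta(Q)/Q(\beta)\to1/(1-\gamma)$ for $Q\in\mathcal Q_\gamma$ and $\gamma\le\gamma_0$, as in [12, Proposition 2]. Since $\overline\varrho\le A^{0,1}$, Lemma 2(ii) gives $K_n(\overline\varrho,\gamma)=1$.

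Let $\gamma>\gamma_0$. By Jensen's inequality, $1<\Psi_{\overline\varrho}(\gamma)<c^*_\gamma$. So $\Psi_{\overline\varrho}(\gamma)=c_\gamma(\varepsilon)$ with $0<\varepsilon<1=\varepsilon_2$. For every $\gamma'\in(\gamma_0,\gamma)$, Jensen's inequality also gives
$$\Psi_{\overline\varrho}(\gamma')=c_\gamma(\varepsilon)^{\gamma'/\gamma}>c_{\gamma'}(\varepsilon).$$
By Lemma 7, $\overline\varrho$ is not $2$-efficient at $\gamma$.

(ii) The function $\Psi_\varrho$ is nondecreasing and finite at $1$. Hence $\Psi_\varrho(\gamma_1)<1/(1-\gamma_1)$ for some $\gamma_1\in(\gamma_0,1)$. By the last assertion of Lemma 3, the sets $\{\gamma:\varepsilon_n(\gamma)>s\}$ are open, and they increase to $(0,\infty)$ as $s\downarrow0$. By compactness, we can choose $\varepsilon>0$ such that $\varepsilon<\varepsilon_n(\gamma)$ on $[\gamma_0,\gamma_1]$ and $\Psi_\varrho(\gamma_1)\le c_{\gamma_1}(\varepsilon)$. Let
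$$\gamma_*=\inf\{\gamma\in[\gamma_0,\gamma_1]:\Psi_\varrho(\gamma)\le c_\gamma(\varepsilon)\}.$$
The monotonicity of $\Psi_\varrho$ and the continuity of $\gamma\mapsto c_\gamma(\varepsilon)$ give $\Psi_\varrho(\gamma_*)\le c_{\gamma_*}(\varepsilon)<1/(1-\gamma_*)$. Thus $\gamma_*>\gamma_0$. If $\varrho$ were $n$-efficient at $\gamma_*$, Lemma 7 would contradict the definition of $\gamma_*$. ■

**Proof of Proposition 5** − Fix $g\in(\gamma_0,\gamma_1)$ and put $\delta=\eta^{1-g}$. Define
$$G(\gamma)=M_\gamma(\eta,1-\delta),\qquad\widetilde G(\gamma)=M_\gamma(\eta/n,\,1-\delta-\eta+\eta/n),$$
so that $G\le\widetilde G$. For fixed $\gamma<1$, as $\eta\to0$,
$$(1-\gamma)G(\gamma)=1+\gamma\delta-\eta^{1-\gamma}+o(\delta+\eta^{1-\gamma}).$$
The same expansion holds for $\widetilde G$, with $(\eta/n)^{1-\gamma}$ in place of $\eta^{1-\gamma}$. Since $\eta^{1-\gamma_0}=o(\delta)$ and $\delta=o(\eta^{1-\gamma_1})$, we can fix $\eta$ such that
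$$G(\gamma_0)>\frac1{1-\gamma_0}\qquad\text{and}\qquad\widetilde G(\gamma_1)<\frac1{1-\gamma_1}.$$
We then fix $\varepsilon<\eta/n$ with $\widetilde G(\gamma_1)<c_{\gamma_1}(\varepsilon)$. Lemma 4, used in contrapositive form for the first inequality, gives
$$G(\gamma)\ge\frac1{1-\gamma}\ \text{ for }\gamma\le\gamma_0,\qquad\widetilde G(\gamma)<c_\gamma(\varepsilon)\ \text{ for }\gamma\ge\gamma_1.\tag{16}$$

The maximum and the minimum of two risk measures are risk measures, and $R^\varepsilon\le\varrho^*\le R^\varepsilon\vee A^{\eta,1-\delta}$. So $\varrho^*$ is a risk measure that is finite on $\mathcal Q$.

If $\gamma\le\gamma_0$, then (5) and (16) give $\varrho^*_\beta(Q)/Q(\beta)\to1/(1-\gamma)$ for $Q\in\mathcal Q_\gamma$. Since $\varrho^*\le A^{0,1}$, part (i) follows from Lemma 2(ii).

If $\gamma\ge\gamma_1$, then (16) gives $\Psi_{\varrho^*}(\gamma)=c_\gamma(\varepsilon)$. By Lemma 1, (5) and (14), uniformly over the dependence,
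$$\varrho^*_\beta(Q_{X_1+\dots+X_n})\le\Big(\max\big\{d(\varepsilon\wedge\varepsilon_n),\widetilde G(\gamma)\big\}+o(1)\Big)\sum_iQ_i(\beta).$$
The maximum equals $d(\varepsilon\wedge\varepsilon_n)$, because $\widetilde G(\gamma)<c_\gamma(\varepsilon)<d(\varepsilon\wedge\varepsilon_n)$. Finally, $\varrho^*_\beta(Q_i)\ge R^\varepsilon_\beta(Q_i)\sim c_\gamma(\varepsilon)Q_i(\beta)$. Hence $K_n(\varrho^*,\gamma)\le K_n^*(\gamma,c_\gamma(\varepsilon))$, which proves (ii). ■
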